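# Speculative Decoding with General Draft Trees: Algorithm and Price of On-Tree Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how close lossless speculative decoding can come to the optimal verifier of a sampled draft tree when the target model is read only on that tree. For every tree whose leaves have equal depth, we give a linear-time verifier that attains a fraction $\rho$ of the optimal expected number of tokens, where $\rho$ is the survival probability of a critical percolation on the tree. As the depth grows, no verifier can guarantee more, even with any fixed number of additional target queries. The best guarantee therefore tends to zero on complete binary trees, and it is $\Theta(K^{-1/2})$ on the worst equal-depth tree with $K$ leaves.

## 1 Introduction

Large language models generate one token per forward pass, and this makes them slow to serve. Speculative decoding [2, 3] reduces the latency by splitting generation into two stages: 1) a cheap *draft* model proposes candidate continuations, often arranged in a tree [4, 5], and 2) a *verifier* evaluates the target model on all candidates in one pass, accepts one of them, and appends a token. The verifier must preserve the target distribution exactly.

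This paper concerns the second stage. For a single position, verification is an optimal transport problem [6, 7], and SpecTr [6] approximates it within a factor $1-1/e$. For a single path, block verification [8] is optimal, even among verifiers that know the entire target model [9]. When exactness is required conditionally on the realized tree, the optimum is also known [13].

Less is known when the draft is random, branching and deep. Thomas, Hidary and Pal [9] describe the optimum for $K$ independent paths by an exponentially large linear program. They observe that off-tree probabilities can help, and they ask for other approximations of the program. Traversal verification [10] and UniVer [11] apply to general trees. The authors of [11] note that their verifier falls short of the global optimum, and they leave open how to construct a better one and whether its overhead is affordable. SpecTr-GBV [12] optimizes over conditionally independent couplings but modifies the target of the next call, so it lies outside the model of [9] that we use. To our knowledge, no published verifier for general trees has a tight guarantee against the optimum.

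We approach this gap by treating the children of each vertex as randomly available arms, as in the sleeping bandit setting of Yuan, Woon and Coba [1]. Our contributions are the following: 1) for every tree with leaves of equal depth, we give a linear-time verifier whose ratio to the optimum is at least a percolation probability $\rho$; 2) we prove that $\rho$ is exactly the best ratio in the limit of large depth, so no constant-factor verifier exists for general trees; and 3) we extend the results to drafts sampled without replacement and, up to an explicit factor, to trees with leaves at different depths.

## 2 Motivation and Problem Setup

A target pass reveals next-token distributions only at the drafted strings. The optimal verifier may need them everywhere, and computing them would undo the speedup. We want to know how much this missing information costs for a given tree.

**Problem setup:** Let $p(x|u)$ and $q(x|u)$ be the target and draft probabilities of a token $x\in\mathcal V$ after a string $u$, where $\mathcal V$ is finite. Let $p(u)$ and $q(u)$ be the induced string probabilities. We write $u\preceq w$ if $u$ is a prefix of $w$.

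A *shape* $\mathcal T$ is a finite rooted tree of height $L$, with $n_j$ vertices at depth $j$. The root carries the empty string $\emptyset$. Each child of a vertex with string $u$ carries $ux$, where $x\sim q(\cdot|u)$.

A verifier outputs the string $A$ of some vertex, followed by a token $Y$. It is *lossless* if extending $AY$ to length $L+1$ by sampling from $p$ gives a string with law $p$. With $\tau=|A|$ and $a(u)=\Pr[u\preceq A]$, the expected number of output tokens is $\mathbb E[\tau+1]=\sum_u a(u)$.

**Assumptions:** Children are sampled independently unless stated otherwise. An *on-tree* verifier knows $\mathcal T$ and $q$, reads $p(\cdot|u)$ only at strings $u$ on the tree, and is lossless for every $p$. A shape is *leveled* if all leaves have depth $L$. It is *balanced* if, for each $j\le L$, all vertices of depth $j-1$ have the same number $b_j$ of children.

Let $\mathrm{OPT}$ be the largest value of $\mathbb E[\tau+1]$ among lossless verifiers that know all of $p$. Our performance measure is
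$$R(\mathcal T)=\sup_{\text{on-tree verifiers}}\ \inf_{\mathcal V,p,q}\ \frac{\mathbb E[\tau+1]}{\mathrm{OPT}}.$$
To *stretch* a shape at depth $d$, replace each vertex of that depth by a path of a common length. Let $R^\circ(\mathcal T)$ be the infimum of $R$ over all stretchings of $\mathcal T$.

Two quantities describe the answer. The first is the capped weight
$$\bar a(\emptyset)=1,\qquad \bar a(ux)=\min\{\bar a(u)\,p(x|u),\ n_{|u|+1}\,q(ux)\},\tag{1}$$
where $n_{L+1}=0$.

The second is a percolation probability. Given a depth $d$, put
$$N_j=\min_{j\le i\le d}n_i,\qquad \kappa_j=N_{j-1}/N_j\le 1 .\tag{2}$$
Keep each edge into depth $j\le d$ independently with probability $\kappa_j$. Let $\rho_d$ be the probability that the root remains connected to depth $d$, and let $\rho_*=\min_{d\le L}\rho_d$. The percolation is critical in the sense that the expected number of connected vertices at depth $d$ is one. For leveled shapes, $N_j=n_j$ and $\rho_*=\rho_L$.

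## 3 Algorithm

Algorithm 1 takes a depth $d$ and a nonnegative function $F$ on strings of length at most $d$, satisfying
$$F(u)\le N_{|u|}\,q(u),\qquad \sum_xF(ux)\le F(u)\ \text{ for }|u|<d.\tag{3}$$
Every vertex ends either asleep or awake. An awake vertex holds a message, which is a string drafted in its subtree.

> **Algorithm 1: Sleeping selection on a tree**
>
> 1. **Input:** $d$ and $F$. Put $y(u)=F(u)/(N_{|u|}q(u))$, with $0/0=0$.
> 2. For each vertex $v$ of depth $d$, with string $u$, set $\rho(v)=1$. Wake $v$ with probability $y(u)$, with message $u$.
> 3. For $j=d-1,\dots,0$ and each vertex $v$ of depth $j$, with string $u$, do Steps 4–7.
> 4. Set $\rho(v)=1-\prod_c(1-\kappa_{j+1}\rho(c))$, where $c$ ranges over the children of $v$.
> 5. Compute $z=\sum_xq(x|u)y(ux)$, $\ g=1-\prod_c(1-z\rho(c))$ and $h=\rho(v)z/\kappa_{j+1}$.
> 6. If some child is awake, then with probability $h/g$ wake $v$ and forward the message of its first awake child.
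> 7. If nothing was forwarded, then with probability $(\rho(v)y(u)-h)/(1-h)$ wake $v$ with message $u$.
> 8. **Return** the root's message, or $\emptyset$ if the root is asleep.

For shapes that are not leveled, split $\{0,\dots,L\}$ from left to right into maximal intervals within which $n_j\ge n_i/2$ whenever $i\le j$. Let $r$ be the number of intervals. If the widths first rise and then fall, the $k$-th interval starts below width $2^{1-k}\max_j n_j$ for $k\ge2$, so $r\le1+\log_2\max_jn_j$. Put $\mu(u)=\bar a(u)-\sum_x\bar a(ux)\ge0$.

> **Algorithm 2: On-tree verification**
>
> 1. If $\mathcal T$ is leveled, set $\gamma=\rho_L$, let $A$ be the output of Algorithm 1 with $d=L$ and $F=\bar a$, and go to Step 5.
> 2. Otherwise set $\gamma=\rho_*/(2r)$ and pick one of the $r$ intervals $[e,d]$ uniformly.
> 3. Let $u$ be the output of Algorithm 1 with depth $d$ and $F(w)=\min\{\bar a(w)/2,\ N_{|w|}q(w)\}$.
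> 4. Set $A=u$ with probability $\rho_*/\rho_d$ if $e\le|u|<d$, and with probability $\rho_*\mu(u)/(\rho_d\bar a(u))$ if $|u|=d$. In all other cases set $A=\emptyset$.
> 5. With $a(\emptyset)=1$ and $a(w)=\gamma\bar a(w)$ for $w\ne\emptyset$, draw $Y=x$ with probability proportional to $a(A)p(x|A)-a(Ax)$. **Return** $AY$.

The design resembles the recipe of [1]: cap the weights, choose among the available arms, and divide by the selection probability *averaged over availability*. That work takes capping from [14] and the averaging from [15]. Here Eq. (1) does the capping, and $g$ in Step 5 of Algorithm 1 is the averaged probability. Dividing by $g$ makes the law of the selected string an explicit function of on-tree quantities, which is what an exact correction token requires.

The new step is to apply the selection recursively with the weights $\rho(v)$. Each subtree then becomes a sleeping arm whose availability is known to its parent, although the parent does not know the target inside that subtree.

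Several ingredients have precedents. For one path, Eq. (1) gives the weights of block verification [8]. A normalizer like $g$ appears for one position in [6], and [11] also computes weights downward and decides upward. Step 6 is a contention resolution scheme in the sense of [16].

**Time complexity of Algorithm 2:** The values $\bar a(u)$ and $\bar a(ux)$ depend on the target only at prefixes of $u$, so the verifier is on-tree. It uses $O(|\mathcal T||\mathcal V|)$ arithmetic operations, which is linear in the output of the target pass.

**An alternative to Steps 4–6 of Algorithm 1 for distinct siblings:** When siblings are sampled without replacement, their availabilities are dependent. We then write the desired selection probabilities as a convex combination of corners, as [1] also does. The corners are now priority lists over tokens. Theorem 5 gives the details.

## 4 Theoretical Results

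**Theorem 1.** *Algorithm 2 is lossless, and $\Pr[u\preceq A]=\gamma\bar a(u)$ for all $u\neq\emptyset$. Consequently $R(\mathcal T)\ge\rho_L$ for every leveled shape, and $R(\mathcal T)\ge\rho_*/(2r)$ for every shape.*

*Proof.* We first restate the node-budget description of losslessness from [9] in the form we need.

**Lemma 2.** *Every lossless verifier satisfies*
$$a(ux)\le a(u)\,p(x|u)\quad\text{for all }u,x,\tag{4}$$
*and $a\le\bar a$. Conversely, any rule for choosing $A$ that satisfies Eq. (4) becomes lossless if $Y=x$ is drawn with probability proportional to $a(A)p(x|A)-a(Ax)$.*

To prove the lemma, let $Z$ be the extension of $AY$. If $u\preceq Z$ but $u\not\preceq A$, then the token following $u$ is sampled from $p$. Hence, for $|u|\le L$,
$$\Pr[ux\preceq Z]=a(ux)+\Pr[A=u,Y=x]+\big(\Pr[u\preceq Z]-a(u)\big)p(x|u).$$
By induction on $|u|$, losslessness is equivalent to
$$\Pr[A=u,Y=x]=a(u)p(x|u)-a(ux)\quad\text{for all }u,x.$$
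This gives Eq. (4). It also gives the converse, since the right side sums over $x$ to $\Pr[A=u]$. Finally, $u$ is on the tree with probability at most $n_{|u|}q(u)$. Together with Eq. (4), induction gives $a\le\bar a$, and the lemma is proved.

Next we analyze Algorithm 1. We claim that, given that a vertex $v$ of depth $j$ has string $u$,
$$\Pr[v\text{ is awake with a message extending }w]=\frac{\rho(v)F(w)}{N_j\,q(u)}\quad\text{for all }w\succeq u,\ |w|\le d.\tag{5}$$
At depth $d$ this is Step 2. Assume it at depth $j+1$. Averaging over the token of a child $c$ shows that, for $w$ properly extending $u$,
$$\Pr[c\text{ is awake with a message extending }w]=\frac{\rho(c)F(w)}{N_{j+1}\,q(u)}.$$
Summing over $w=ux$, the child is awake with probability $\rho(c)z$. Given that it is awake, its message extends $w$ with probability $F(w)/(zN_{j+1}q(u))$, which does not depend on $c$. The subtrees of the children are independent, so $g$ is the probability that some child is awake.

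We check that Steps 6 and 7 use valid probabilities. Eq. (3) gives $z\le\kappa_{j+1}y(u)\le\kappa_{j+1}$, so $h\le\rho(v)y(u)\le1$. The function $t\mapsto1-\prod_c(1-t\rho(c))$ is concave on $[0,1]$, vanishes at $0$, and equals $\rho(v)$ at $\kappa_{j+1}$. Hence $g\ge h$. A denominator in these steps vanishes only when the corresponding case has probability zero.

Step 6 thus forwards a message with probability $h$, and its choice depends only on which children are awake. The forwarded message extends $w$ with probability
$$h\cdot\frac{F(w)}{zN_{j+1}q(u)}=\frac{\rho(v)F(w)}{N_jq(u)}.$$
(If $z=0$, then $F(w)=0$ and nothing is forwarded.) Step 7 raises the probability that $v$ is awake to $\rho(v)y(u)$, which is the case $w=u$. This proves Eq. (5).

Step 4 is the recursion for percolation survival, so the root has weight $\rho_d$. The output of Algorithm 1 therefore extends any $w\ne\emptyset$ with probability $\rho_dF(w)$.

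If the shape is leveled, $F=\bar a$ satisfies Eq. (3), and $a(w)=\rho_L\bar a(w)$ follows.

For a general shape, fix an interval $[e,d]$ and let $|w|=j<d$. The sum $\sum_xF(wx)$ is at most $\bar a(w)/2\le n_jq(w)$, and it is also at most $N_{j+1}q(w)$. Since $N_j=\min\{n_j,N_{j+1}\}$, Eq. (3) holds.

For $j\in[e,d]$ we have $n_j\le2N_j$, so $F=\bar a/2$ at these depths. Algorithm 1 therefore returns $u\ne\emptyset$ with probability $\rho_d\mu(u)/2$ if $e\le|u|<d$, and with probability $\rho_d\bar a(u)/2$ if $|u|=d$. After Steps 2 and 4 of Algorithm 2, $\Pr[A=u]=\gamma\mu(u)$ for every $u\ne\emptyset$. Summing over the extensions of $u$ telescopes to $a(u)=\gamma\bar a(u)$.

In both cases $a$ satisfies Eq. (4). By Lemma 2 the verifier is lossless, and $\mathbb E[\tau+1]\ge\gamma\sum_u\bar a(u)\ge\gamma\,\mathrm{OPT}$. ∎

The next theorem shows that the percolation probability cannot be beaten. Its proof uses two families of targets. In one, early tokens determine which drafts will have a long accepted continuation. In the other, a late token does. Favoring those drafts is lossless only in the first family, and the verifier cannot tell the families apart.

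**Theorem 3.** *Let $B\ge1$ and $H\ge B+2$, and suppose that every vertex of depth $B$ has a descendant at depth $H$. Consider a verifier that is lossless for every target and reads $p(\cdot|u)$ on the tree and at no more than $Q$ other strings, chosen adaptively. Let $M$ be $Q$ plus the number of vertices of depth at most $B+1$. If $\varepsilon\le1/(2M)$ and $1/\varepsilon$ is an integer, then on some instance*
$$\frac{\mathbb E[\tau+1]}{\mathrm{OPT}}\le\frac1{1-M\varepsilon}\left(\rho_B+3M^2\varepsilon+\frac{B+2}{H\varepsilon^{B+1}}\right).$$
*The draft model is uniform on its support, and siblings may be sampled with or without replacement.*

*Proof.* Take $N_j$ and $\kappa_j$ from Eq. (2) with $d=B$. Put $\kappa_{B+1}=1$, $N_{B+1}=n_B$ and $\delta=\varepsilon^{B+1}$. Choose an integer $m\ge\max\{|\mathcal T|,M^2/\varepsilon\}$ such that $\delta m$ and all $\varepsilon\kappa_jm$ are integers. Let $\mathcal V=[m]\cup\{\bot\}$, where $[m]=\{1,\dots,m\}$, and let $q$ be uniform on $[m]$.

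Call a string of length at most $B+1$ *good* if its $j$-th token lies in $[\kappa_jm]$ for each $j$. For a set $\Lambda$ of good strings of length $B+1$, define a target $p_\Lambda$ as follows.

- For $j\le B+1$, the $j$-th token is uniform on $[\kappa_jm]$.
- If the first $B+1$ tokens form a member of $\Lambda$, then tokens $B+2,\dots,H$ are uniform on $[m]$.
- All other tokens equal $\bot$.

A good string $u$ of length $j$ has $p(u)=N_jm^{-j}$. Eq. (4) gives $a(u)\le p(u)$, and $\bot$ is never drafted. So almost surely $\tau\le H$, and $\tau\ge B+2$ only if $A$ begins with a member of $\Lambda$.

We draw $\Lambda$ from one of two laws, with all random subsets chosen independently.

- *Early law.* The empty string is *live*. For each live string of length at most $B$, a uniformly random $\varepsilon$-fraction of its good one-token extensions is live. Let $\Lambda$ consist of the live strings of length $B+1$.
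- *Late law.* For each good string of length $B$, a uniformly random $\delta$-fraction of its $m$ good extensions belongs to $\Lambda$.

Under both laws, distinct good strings $s,s'$ of length $B+1$ satisfy
$$\Pr[s\in\Lambda]=\delta,\qquad\Pr[s,s'\in\Lambda]\le\varepsilon\delta.\tag{6}$$
Indeed, if they first differ at position $i\le B+1$, the joint probability under the early law is at most $\varepsilon^{i-1}\varepsilon^{2(B+2-i)}\le\varepsilon^{B+2}$. Under the late law it is at most $\delta^2$.

*First, every early target has a large optimum.* Fix the live strings and put $\theta=1-M\varepsilon$. For a live string $u$ of length $j\ge1$, let $E_u$ be the event that the vertices with live strings form a single path from the root, ending at a vertex $v$ with string $u$. If $j=B+1$, we also require that $v$ have a descendant at depth $H$.

There are at least $N_j$ eligible vertices $v$, and each has string $u$ with probability $m^{-j}$. Given this, consider a vertex of depth at most $B+1$ that is off the path to $v$ and whose parent is on it. It is live with probability at most $\varepsilon$, under either kind of sampling. If none of these vertices is live, then $E_u$ occurs with endpoint $v$. Different endpoints give disjoint events, so
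$$\Pr[E_u]\ge\theta N_jm^{-j}=\theta\,p(u).$$

The events $E_u$ are disjoint. A verifier that knows the target can therefore select each nonempty live $u$ with probability exactly $\theta(1-\varepsilon)p(u)$ if $|u|\le B$, and exactly $\theta p(u)$ if $|u|=B+1$. In the latter case it extends the selection along a fixed path from $v$ to depth $H$. With the remaining probability it selects $\emptyset$.

The live one-token extensions of a live string $u$ with $|u|\le B$ have target mass $\varepsilon p(u)$. Downward induction then gives $a(u)=\theta p(u)$ for every nonempty live $u$. The drafted tokens on the fixed path are uniform and independent of $E_u$, so the same identity holds for all extensions of members of $\Lambda$ up to length $H$. On all other nonempty strings $a=0$. Thus Eq. (4) holds, and since $p(\Lambda)=\delta$, Lemma 2 gives
$$\mathrm{OPT}\ge H\theta\delta.\tag{7}$$

*Next, every late target limits all lossless verifiers.* By Eq. (4),
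$$\Pr[\tau\ge B+2]\le\sum_{s\in\Lambda}a(s)\le\delta\sum_{u\text{ good},\,|u|=B}a(u)\le\delta\,\Pr[\text{a good string of length }B\text{ is drafted}].$$
With replacement, the last probability is exactly $\rho_B$. Without replacement, the first $B$ levels have the same law conditioned on distinct siblings, an event of probability at least $1-M^2/m\ge1-\varepsilon$. In both cases,
$$\Pr[\tau\ge B+2]\le\delta(\rho_B+\varepsilon).\tag{8}$$

*Finally, the given verifier behaves almost identically under the two laws.* Fix the drafted tree and the verifier's random seed, both independent of $\Lambda$. The distribution $p_\Lambda(\cdot|u)$ depends on $\Lambda$ only through the membership of the length-$(B+1)$ prefix of $u$, if there is one.

For each good drafted string $s$ of length $B+1$, run the verifier on the target $p_{\{s\}}$. Let $\chi_s\in\{0,1\}$ indicate that its accepted string properly extends $s$. Let $W_s$ contain the length-$(B+1)$ prefixes, other than $s$, of the strings at which it reads the target. Then $|W_s|\le M$.

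If $s\in\Lambda$ and $W_s\cap\Lambda=\emptyset$, the run on $p_\Lambda$ is identical to this run. By Eq. (6), under either law,
$$\big|\Pr[s\in\Lambda\text{ and }A\text{ properly extends }s]-\delta\chi_s\big|\le M\varepsilon\delta .$$
Sum over the at most $M$ strings $s$, and average over the tree and the seed. The probabilities of $\tau\ge B+2$ under the two laws then differ by at most $2M^2\varepsilon\delta$. By Eq. (8), some early target satisfies
$$\mathbb E[\tau+1]\le B+2+H\delta(\rho_B+3M^2\varepsilon).$$
Dividing by Eq. (7) completes the proof. ∎

**Corollary 4.**

1. *Every leveled shape has $R^\circ(\mathcal T)=\rho_L$. Every shape has $\rho_*/(2r)\le R^\circ(\mathcal T)\le\rho_*$.*
2. *If $\mathcal T_L$ is the truncation at depth $L$ of an infinite, locally finite tree without leaves, then $\lim_LR(\mathcal T_L)=\lim_L\rho_L$.*
3. *A balanced shape with $\beta$ levels at which $b_j\ge2$ has $\frac1{\beta+1}\le\rho_L\le\frac4{\beta+4}$. In particular, $R\to0$ on complete binary trees of growing depth.*
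4. *Among shapes with at most $K$ leaves, the infimum of $R$ is $\Theta(K^{-1/2})$ over leveled shapes and $\Theta(1/K)$ over all shapes.*

*Proof.* (1) Stretching changes neither $\rho_*$ nor $r$, and it keeps a leveled shape leveled. So Theorem 1 gives the lower bounds. For the upper bound, stretch at a depth $B$ with $\rho_B=\rho_*$. In Theorem 3, let $H\to\infty$ and then $\varepsilon\to0$.

(2) The sequence $\rho_L$ is nonincreasing, and $R(\mathcal T_L)\ge\rho_L$. Theorem 3 with $H=L$ gives $\limsup_LR(\mathcal T_L)\le\rho_B$ for every $B$.

(3) A level with $b$ children maps a survival probability $t$ to $1-(1-t/b)^b$. For $b\ge2$ this lies between $t/(1+t)$ and $t-t^2/4$. Each branching level thus increases the reciprocal by an amount between $1/4$ and $1$.

(4) Take a leveled shape with exactly $K>1$ leaves. We use the second moment method, as in [17]. Let $j$ be the first depth with $n_j\ge\sqrt K$. Choose one leaf below each vertex of depth $j$, and let $X$ count the chosen leaves that the percolation connects to the root. Each is connected with probability $1/K$, and each pair with probability at most $n_{j-1}/K^2\le K^{-3/2}$. Hence
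$$\rho_L\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac1{K/n_j+\sqrt K}\ge\frac1{2\sqrt K}.$$
Conversely, give the root $k$ children. Give one of them $k^2-k+1$ children, and the others one child each. This shape has $k^2$ leaves and $\rho_2\le1/k+(k-1)/k^2<2/k$. Now apply part 1.

For an arbitrary shape, $n_j\le K$. Replacing every $n_j$ with $j\le L$ by $1$ in Eq. (1) therefore loses at most a factor $K$, so Algorithm 2 on one longest path has ratio at least $1/K$. Conversely, give the root $k$ children, and give exactly one of them $k$ children. This shape has $2k-1$ leaves and $\rho_2=1/k$, and part 1 applies again. ∎

We now turn to distinct siblings on balanced shapes. Each vertex draws a set $S$ of $b$ tokens from a known law that depends on its string, and assigns them to its children in random order. We consider two families of laws.

- *Sequential sampling* draws tokens from the draft model without replacement, as in [5].
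- *Conditional Poisson sampling* includes a fixed set $C$ and has $\Pr[S]\propto\prod_{x\in S\setminus C}\omega_x$ for some weights $\omega$.

The second family contains the greedy drafter of [7, 11]. It also contains the *capped sampler*, which caps the draft probabilities as in [1] and takes the maximum-entropy law with those marginals.

**Theorem 5.** *On a balanced shape with $\beta\ge1$ branching levels, an on-tree verifier attains ratio $\rho_L$ under conditional Poisson sampling and ratio $1/(2\beta+1)$ under sequential sampling. Hence $R^\circ=\rho_L$ for the capped sampler, and $R^\circ=\Theta(1/\beta)$ for sequential sampling.*

*Proof.* Redefine $q(x|u)=\Pr[x\in S]/b_{|u|+1}$, the marginal law of one child. Lemma 2 remains valid.

Suppose that for each $j$ there is a concave function $\psi_j:[0,1]\to[0,1]$, with $\psi_j(0)=0$, such that every set $S$ drawn for depth $j$ satisfies
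$$1-\mathbb E\prod_{x\in S}(1-\zeta_x)\ge\psi_j(t)\quad\text{whenever }\zeta\in[0,1]^{\mathcal V}\text{ and }t=\mathbb E\sum_{x\in S}\zeta_x\le1.\tag{9}$$
Put $\sigma_L=1$ and $\sigma_j=\psi_{j+1}(\sigma_{j+1})$. We run Algorithm 1 with $F=\bar a$, with $\sigma_j$ in place of $\rho(v)$, and with a new forwarding rule that maintains Eq. (5).

Consider a vertex of depth $j$ with string $u$. Given $S$, its children are awake independently, the child with token $x$ with probability $\sigma_{j+1}y(ux)$. Let $f(W)$ be the probability that some awake child has its token in $W$. This function is monotone and submodular, and the verifier can compute it from on-tree quantities.

Put $\lambda_x=b_{j+1}q(x|u)y(ux)=\bar a(ux)/(n_jq(u))$, so that $\lambda(\mathcal V)\le y(u)\le1$. By Eq. (9) and concavity,
$$f(W)\ge\psi_{j+1}\big(\sigma_{j+1}\lambda(W)\big)\ge\sigma_j\lambda(W).$$
So $\sigma_j\lambda$ lies in the polytope $\{\xi\ge0:\xi(W)\le f(W)\text{ for all }W\}$.

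By Edmonds' theorem [18], each corner of this polytope comes from a list $x_1,\dots,x_k$ of distinct tokens. Its coordinate at $x_i$ is $f(\{x_1,\dots,x_i\})-f(\{x_1,\dots,x_{i-1}\})$, and its other coordinates are zero. These are the selection probabilities of the rule that forwards the first awake token on the list. The same correspondence is used for auctions in [19].

Decompose $\sigma_j\lambda$ into corners and sample a list accordingly. Token $x$ is then forwarded with probability $\sigma_j\lambda_x$. Given this, the message extends $w\succeq ux$ with probability $\bar a(w)/\bar a(ux)$. Step 7 with $h=\sigma_j\lambda(\mathcal V)$ completes Eq. (5). As in Theorem 1, we obtain a lossless verifier with ratio $\sigma_0$. It remains to establish Eq. (9).

*Conditional Poisson sampling.* The polynomial $\phi(\xi)=\mathbb E\prod_{x\in S}\xi_x$ is proportional to $\prod_{x\in C}\xi_x$ times the elementary symmetric polynomial $e_{b-|C|}$ in the variables $\omega_x\xi_x$, $x\notin C$. The function $e_k^{1/k}$ is concave on the nonnegative orthant [20]. So $\phi^{1/b}$ is a weighted geometric mean of nonnegative concave functions, and is concave. Its tangent plane at the all-ones vector gives $\phi(1-\zeta)\le(1-t/b)^b$. Thus $\psi_j(t)=1-(1-t/b_j)^{b_j}$ works, and $\sigma_0=\rho_L$.

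*Sequential sampling.* For $b=1$ take $\psi(t)=t$. For $b\ge2$, give each token an independent exponential clock whose rate $\nu_x$ is its draft probability. Then $S$ consists of the first $b$ tokens to ring. We claim that, for $x\ne x'$,
$$\Pr[x,x'\in S]\le2\Pr[x\in S]\Pr[x'\in S].$$
This is trivial if either rate is zero or only $b$ rates are positive. Otherwise let $T$ be the time of the $(b-1)$-th ring among the other tokens, and put $Z_x=1-e^{-\nu_xT}$. Then $\Pr[x,x'\in S]=\mathbb E[Z_xZ_{x'}]$ and $\Pr[x\in S]\ge\mathbb EZ_x$.

We have $\Pr[T>s+t]\le\Pr[T>s]\Pr[T>t]$, the "new better than used" property of reliability theory [21]. To see it, restart at time $s$ the clocks that have already rung. The resulting system is fresh, and its number of rings within a further time $t$ is at most the original number by time $s+t$.

The inverse of $t\mapsto1-e^{-\nu_xt}$ is superadditive, so $Z_x$ has the same property. Integrating it over $s,t\ge0$ gives $\mathbb EZ_x^2\le2(\mathbb EZ_x)^2$. The claim follows from the Cauchy–Schwarz inequality.

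Now keep each $x\in S$ independently with probability $\zeta_x$. The number kept has mean $t$ and second moment at most $t+2t^2$. So Eq. (9) holds with $\psi(t)=t/(1+2t)$, and $\sigma_0=1/(2\beta+1)$.

For a uniform draft model, the capped and sequential samplers both draw uniform subsets. The upper bounds on $R^\circ$ therefore follow from Theorem 3, as in Corollary 4. ∎

The corner decomposition needs polynomially many evaluations of $f$ [22]. Each evaluation takes polynomial time for conditional Poisson sampling. For sequential sampling we claim only the $|\mathcal V|^{O(b)}$ time given by enumeration.

## 5 Conclusion and Future Work

This paper identifies the cost of reading the target model only on the draft tree. For leveled trees, the best guarantee in the limit of large depth is the survival probability of a critical percolation, and a recursive selection among sleeping arms attains it in linear time.

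Three questions remain. For trees with leaves at different depths, our bounds differ by the factor $2r$. For a fixed shallow tree, $R(\mathcal T)$ can exceed $\rho_L$, and we have not determined its value. Finally, Algorithm 2 is tuned to the worst case and can accept fewer tokens than existing verifiers when the draft is very accurate. We have not evaluated it empirically, and a natural next step is to combine its guarantee with their performance on typical inputs.
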